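# Predictive complexity for non-binary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a computable game of prediction with finitely many observations has predictive complexity if and only if it is mixable. The part "only if" was known for two observations. For games that are not mixable we determine, to within a constant factor, the additive terms up to which predictive complexity exists. For mixable games we show that the standard upper bound on predictive complexity in terms of Kolmogorov complexity is attained to within an additive constant.

## 1 Introduction

Predictive complexity was introduced by Vovk and Watkins [12] as the loss of a universal prediction algorithm that is allowed to compute forever; see [3] for a survey. For the log loss function it is the minus logarithm of Levin's a priori semimeasure, and so a version of Kolmogorov complexity. For other loss functions it need not exist. Vovk and Watkins showed that it exists for every computable mixable game.

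This raises two questions.

**Necessity:** can a game that is not mixable have predictive complexity? After partial results in [5, 7], Kalnishkan, Vovk and Vyugin [4] proved that a binary game cannot. For three or more observations the question has, to our knowledge, remained open.

**Accuracy:** if no algorithm is optimal to within a constant, what function of the length $N$ of the data should replace the constant? The term $\sqrt N$ suffices for bounded convex games [6, 8], and the answer is known to be tight for the absolute loss [7]. We are not aware of a general answer even for binary games.

This paper answers both questions. Our route is that of Vovk and Zhdanov [13], who settled the non-binary Brier game by working directly with its exponential superprediction set. Their lower bound rests on a general form of Watkins's theorem: bounded regret against a pool of fixed size forces this set to be convex.

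Watkins's theorem does not apply to predictive complexity as it stands, because there the constant may depend on the competitor. We remove this dependence by grafting all pairs of constant experts onto the complexity itself. We also prove a finite-horizon version of the two-expert case of Watkins's theorem, which gives the optimal accuracy.

The accuracy is expressed through the curvature of the Bayes risk relative to that of the Shannon entropy. The link between this curvature and mixability is due to van Erven, Reid and Williamson [1]; see also [10]. A related quantity is used in [2] to describe, up to a logarithmic factor, the regret against all constant forecasts.

## 2 Predictive complexity and existence criteria

We consider games with an observation space $\Omega$, a compact decision space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$ that is continuous in the decision. Outside Appendix A, $\Omega$ is finite and contains two distinguished elements, $0$ and $1$. We assume that some decision has finite loss for all observations, and fix a positive integer $B$ bounding these losses. Operations on vectors are coordinatewise, numbers are identified with constant vectors, and $0\cdot\infty:=0$.

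The *superprediction set* is
$$\Sigma:=\{s\in[0,\infty]^\Omega : s\ge\lambda(\cdot,\gamma)\text{ for some }\gamma\in\Gamma\}.$$
It is compact, closed upwards, and contains $B$. For $\eta>0$ and $\alpha\in[0,1]$ set
$$\mu_{\eta,\alpha}(a,b):=-\frac1\eta\ln\left(\alpha e^{-\eta a}+(1-\alpha)e^{-\eta b}\right).$$
The game is *$\eta$-mixable* if the *exponential superprediction set* $\{e^{-\eta s}:s\in\Sigma\}$ is convex. Equivalently, $\mu_{\eta,\alpha}(s,s')\in\Sigma$ for all $s,s'\in\Sigma$ and all $\alpha$. The game is *mixable* if this holds for some $\eta$, and $\eta^*$ is the supremum of such $\eta$.

A *superloss process* is a function $L:\Omega^*\to[0,\infty]$ that vanishes on the empty string $\Lambda$ and satisfies
$$\forall x\in\Omega^*\ \exists s\in\Sigma\ \forall\omega\in\Omega:\quad L(x\omega)\ge L(x)+s(\omega).$$
For any vector $s$ we write $L_s(\omega_1\dots\omega_N):=s(\omega_1)+\dots+s(\omega_N)$. This is a superloss process when $s\in\Sigma$. A function $L$ is *semicomputable* if the pairs $(x,r)$ with $r$ rational and $L(x)<r$ form a computably enumerable set.

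Let $f\ge1$ be a nondecreasing function on the nonnegative integers. A semicomputable superloss process $\mathcal K$ is *predictive complexity up to $f$* if for each semicomputable superloss process $L$ there is a constant $C$ such that
$$\mathcal K(x)\le L(x)+Cf(|x|)\quad\text{for all }x.$$
For $f=1$ we simply say *predictive complexity*.

A vector is *rational* if each of its coordinates is rational or $\infty$. A vector $s$ is *strict* if $s-\epsilon\in\Sigma$ for some $\epsilon>0$. Every superprediction is a limit of strict rational vectors. We call the game *enumerable* if its strict rational vectors form a computably enumerable set. Computable games are enumerable: it suffices that the losses of a dense sequence of decisions be uniformly semicomputable.

**Theorem 1.** *A game has predictive complexity if and only if it is mixable and enumerable.*

To state the result on accuracy, let
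$$H(p):=\min_{s\in\Sigma}p\cdot s,\qquad S(p):=-\sum_\omega p_\omega\ln p_\omega$$
be the Bayes risk and the Shannon entropy of a probability vector $p$ on $\Omega$. Both are concave, and $0\le H\le B$. For a function $\phi$ of probability vectors put
$$\Delta_\alpha\phi(p,q):=\phi(\alpha p+(1-\alpha)q)-\alpha\phi(p)-(1-\alpha)\phi(q),\qquad \Delta:=\Delta_{1/2}.$$
Thus $\Delta S$ is the Jensen–Shannon divergence. Define $\rho(0):=0$ and
$$\rho(N):=\sup_{p,q}\frac{\Delta H(p,q)}{\Delta S(p,q)+1/N}.\tag{1}$$
Clearly $\rho(N)$ is nondecreasing, $\rho(N)/N$ is nonincreasing, and $\rho(N)\le BN$.

If $\liminf f(N)/N>0$, the process $L_B$ is trivially predictive complexity up to $f$. The next theorem covers the other $f$.

**Theorem 2.** *Let $f$ be computable and integer-valued, with $\liminf f(N)/N=0$. A game has predictive complexity up to $f$ if and only if it is enumerable, $\Sigma$ is convex, and $\rho=O(f)$. The part "only if" does not require $f$ to be computable or integer-valued.*

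**Corollary 1.** *Suppose $\Sigma$ is convex and $H$ is a computable (in particular, continuous) function. Then predictive complexity exists up to $1+\rho$, and it exists up to $f$ only if $1+\rho=O(f)$.*

The last result concerns mixable games. Watkins's theorem says that the best regret against $K$ experts is $(\ln K)/\eta^*$. We prove its analogue for individual experts. Let $\mathrm{KP}(k)$ be the prefix Kolmogorov complexity of the integer $k$, in bits.

**Theorem 3.** *Suppose the game is mixable, $\eta^*$ is finite and computable, and $H$ is computable. Then predictive complexity $\mathcal K$ exists, and there is a uniformly computable sequence of superloss processes $E^1,E^2,\dots$ such that*
$$\sup_{x}\left(\mathcal K(x)-E^k(x)\right)=\frac{\ln2}{\eta^*}\,\mathrm{KP}(k)+O(1).\tag{2}$$

The inequality $\le$ in (2) holds for every such sequence and goes back to [12]. The new part is $\ge$, which holds for every $k$.

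The parts "only if" of Theorems 1 and 2 are proved in Sections 4 and 5. The parts "if" and the corollary are proved in Section 6, and Theorem 3 in Section 7.

## 3 Examples

For the Brier game with any number of observations, $H(p)=1-\sum_\omega p_\omega^2$, and $\eta^*=1$ by the main result of [13]. The right-hand side of (2) is then $\mathrm{KP}(k)\ln2+O(1)$. So prefix complexity can be recovered from the Brier complexity to within an additive constant.

If $\lambda$ is bounded, $H$ is Lipschitz. Pinsker's inequality then gives $\Delta H=O(\sqrt{\Delta S})$, so $\rho(N)=O(\sqrt N)$. For the binary absolute loss, $H(p)=\min(p_0,p_1)$, and taking $p_1,q_1=(1\pm N^{-1/2})/2$ shows that $\rho(N)\asymp\sqrt N$. This recovers the known results on accuracy.

Our third example is the exponential loss used in boosting. Let $n:=|\Omega|$, let $\Gamma$ be the closure in $[0,\infty]^\Omega$ of the positive vectors whose coordinates have product $1$, and let $\lambda(\omega,\gamma):=\gamma_\omega$. Then $\Sigma$ is convex and $H(p)=n\prod_\omega p_\omega^{1/n}$.

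Write $p=m(1+u)$ and $q=m(1-u)$ with $|u|\le1$, and let $o\in\Omega$ maximize $|u_o|$. Then
$$\Delta H\le H(m)-\sqrt{H(p)H(q)}\le H(m)\,u_o^2\le n\,(m_ou_o^2)^{1/n}\le n\,(2\Delta S)^{1/n},$$
so $\rho(N)=O(N^{1-1/n})$. Conversely, take $p_0=0$ and $q_0=1/N$, and spread the remaining mass uniformly. Then $\Delta S=O(1/N)$ and $\Delta H\asymp N^{-1/n}$. The optimal accuracy for this game is therefore $N^{1-1/n}$.

The same game shows that Theorem 1 cannot be obtained by applying the binary criterion to pairs of observations. On every proper subset of $\Omega$ some decision has zero loss, and yet the whole game has no predictive complexity.

## 4 Proof of Theorem 1

We start from the finite-horizon version of Watkins's theorem. The idea is to look at the string on which a given process does worst in comparison with the exponential mixture of two experts. At that string its next move must be nearly as good as the mixture's, and neither expert can have a small weight.

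**Lemma 1.** *Let $s,s'\in\Sigma$, $F>0$, $N\ge1$, and $\eta:=1/(4F)$. Suppose a superloss process $M$ satisfies*
$$M(y)\le\min\left(L_s(y),L_{s'}(y)\right)+F\quad\text{whenever }|y|\le N.$$
*Then there are $\alpha\in[1/3,2/3]$ and a string $y$ with $|y|<N$ and $M(y)<\infty$ such that the superprediction $v(\omega):=M(y\omega)-M(y)$ satisfies*
$$v\le\mu_{\eta,\alpha}(s,s')+2F/N.$$

*Proof.* Put $G(y):=\mu_{\eta,1/2}(L_s(y),L_{s'}(y))$. On the strings with $|y|\le N$ and $G(y)<\infty$ consider
$$D(y):=M(y)-G(y)-|y|F/N.$$
Since $G\ge\min(L_s,L_{s'})$, we have $D\le F$ everywhere and $D\le0$ on strings of length $N$. Also $D(\Lambda)=0$. Hence we can choose $y$ with
$$|y|<N,\qquad D(y)\ge0,\qquad D(y)\ge\sup D-F/N.$$
The weights of the two experts at $y$ are
$$\alpha:=\tfrac12e^{\eta(G(y)-L_s(y))},\qquad 1-\alpha=\tfrac12e^{\eta(G(y)-L_{s'}(y))}.$$
As $G(y)\le M(y)\le\min(L_s(y),L_{s'}(y))+F$, both weights are at most $e^{1/4}/2<2/3$. Finally,
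$$G(y\omega)-G(y)=\mu_{\eta,\alpha}(s(\omega),s'(\omega)).$$
If this is finite, the required bound on $v(\omega)$ is the inequality $D(y\omega)\le D(y)+F/N$. If it is infinite, the bound is trivial. ∎

The statement about convexity in the next lemma is essentially known [5, 8].

**Lemma 2.** *If $\mathcal K$ is predictive complexity up to $f$ and $\liminf f(N)/N=0$, then the game is enumerable and $\Sigma$ is convex.*

*Proof.* We claim that a rational vector $s$ is strict if and only if, for some $N\ge1$,
$$\mathcal K(x)<L_s(x)\quad\text{for all }x\in\Omega^N\text{ with }L_s(x)<\infty.\tag{3}$$
This condition is computably enumerable, so the claim implies that the game is enumerable.

If $s-\epsilon\in\Sigma$ with $\epsilon>0$ rational, then $\mathcal K(x)\le L_s(x)-\epsilon N+Cf(N)$ on $\Omega^N$. This gives (3) for a suitable $N$.

Conversely, (3) involves finitely many strings, so they all satisfy $\mathcal K(x)\le L_s(x)-\epsilon N$ for some $\epsilon>0$. Suppose $s-\epsilon\notin\Sigma$. Then for each $v\in\Sigma$ there is $\omega$ with $v(\omega)>s(\omega)-\epsilon$, and in particular $s(\omega)<\infty$. Choose $N$ observations in this way against the successive superpredictions of $\mathcal K$. We obtain $x\in\Omega^N$ with $L_s(x)<\infty$ and $\mathcal K(x)>L_s(x)-\epsilon N$, a contradiction. This proves the claim.

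Now let $s,s'$ be strict rational vectors, let $\alpha\in(0,1)$ be rational, and put $m:=\alpha s+(1-\alpha)s'$. Then
$$\mathcal K(x)\le\min(L_s(x),L_{s'}(x))+Cf(|x|)\le L_m(x)+Cf(|x|).$$
So $m+\epsilon$ passes the test (3) for every rational $\epsilon>0$, and $m\in\Sigma$ because $\Sigma$ is closed. Taking limits in $s,s',\alpha$ shows that $\Sigma$ is convex. ∎

Fix a computable prefix-free encoding $\langle s,s'\rangle\in\{0,1\}^*$ of pairs of rational vectors. We choose it so that the set of codewords is decidable, and so that the codeword has length $O(\log m)$ when all numerators and denominators are at most $m$.

**Lemma 3.** *Suppose the game is enumerable and $\mathcal K$ is predictive complexity up to $f$. There is a constant $C\ge1$ such that, for all strict rational $s,s'$ and $u:=\langle s,s'\rangle$, the function $M(y):=\mathcal K(uy)-\mathcal K(u)$ is a superloss process satisfying*
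$$M(y)\le\min\left(L_s(y),L_{s'}(y),B|y|\right)+Cf(|u|+|y|).$$

*Proof.* Comparison with $L_B$ shows that $\mathcal K$ is finite, so $M$ is a superloss process.

Define $L$ to be equal to $\mathcal K$ on all strings that do not properly extend a codeword. For a codeword $u=\langle s,s'\rangle$ and $y\ne\Lambda$ set
$$L(uy):=\begin{cases}\mathcal K(u)+L_s(y)&\text{if $s$ and $s'$ are strict},\\ \infty&\text{otherwise.}\end{cases}$$
This is a superloss process, and it is semicomputable because the game is enumerable. Therefore $\mathcal K(x)\le L(x)+Cf(|x|)$, with one constant $C$ serving all codewords. Taking $x=uy$ and subtracting $\mathcal K(u)$ gives the bound involving $L_s$. The other two bounds follow by using $L_{s'}$ and $L_B$ in place of $L_s$. ∎

We can now prove the part "only if" of Theorem 1. Suppose predictive complexity exists. The game is enumerable by Lemma 2. Take $C$ from Lemma 3 with $f=1$, and put $\eta:=1/(4C)$. By Lemma 1, for all strict rational $s,s'$ and all $N$ there is $\alpha\in[1/3,2/3]$ with $\mu_{\eta,\alpha}(s,s')+2C/N\in\Sigma$. Since $\Sigma$ and $[1/3,2/3]$ are compact and $\mu$ is continuous, we obtain
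$$\forall s,s'\in\Sigma\ \ \exists\alpha\in[1/3,2/3]:\quad\mu_{\eta,\alpha}(s,s')\in\Sigma.\tag{4}$$

In other words, the exponential superprediction set contains a point strictly between any two of its points. A closed set with this property is convex: otherwise some chord would contain an open interval that misses the set and has both ends in it. Hence the game is $\eta$-mixable. ∎

## 5 Proof of Theorem 2

We first translate between mixtures and the Bayes risk. For $d=0$ and under smoothness assumptions, parts (b) and (c) below are the criterion of [1]. The factor 2 in (c) comes from a standard argument about approximately convex functions; cf. [11].

**Lemma 4.** *Let $\eta>0$ and $d\ge0$.*

*(a) If $\Sigma$ is convex, a vector $v$ belongs to $\Sigma$ if and only if $r\cdot v\ge H(r)$ for all probability vectors $r$.*

*(b) Let $s,s'\in\Sigma$ attain $H(p),H(q)$, and let $\alpha\in(0,1)$. If $\mu_{\eta,\alpha}(s,s')+d\in\Sigma$, then $\Delta_\alpha H(p,q)\le\Delta_\alpha S(p,q)/\eta+d$.*

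*(c) If $\Sigma$ is convex and $\Delta H\le\Delta S/\eta+d$ everywhere, then $\mu_{\eta,\alpha}(s,s')+2d\in\Sigma$ for all $s,s'\in\Sigma$ and $\alpha\in[0,1]$.*

*Proof.* (a) The part "only if" is obvious. Suppose $v\notin\Sigma$, and let $A$ be the non-empty set on which $v$ is finite. Restrict to $A$ the superpredictions that are finite on $A$. They form a non-empty, closed, convex, upward closed subset of $[0,\infty)^A$ that does not contain $v|_A$. So some linear functional $r\ge0$ is smaller at $v|_A$ than its infimum over this set.

The strict inequality survives a small increase of all coordinates of $r$. We may therefore take $r$ to be a probability vector whose support is exactly $A$. The infimum is then $H(r)$, so $r\cdot v<H(r)$.

For the other two parts we may assume $\alpha\in(0,1)$. Let $\mathrm{kl}$ be the binary Kullback–Leibler divergence. The Gibbs variational formula says
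$$\mu_{\eta,\alpha}(a,b)=\min_{\theta\in[0,1]}\left(\theta a+(1-\theta)b+\mathrm{kl}(\theta,\alpha)/\eta\right).\tag{5}$$
Apply it in each coordinate, and write $r_\omega\theta_\omega=\beta p_\omega$ and $r_\omega(1-\theta_\omega)=(1-\beta)q_\omega$ with probability vectors $p,q$. The chain rule gives
$$r\cdot\mu_{\eta,\alpha}(s,s')=\min_{\beta p+(1-\beta)q=r}\left(\beta\,p\cdot s+(1-\beta)\,q\cdot s'+\frac{\Delta_\beta S(p,q)+\mathrm{kl}(\beta,\alpha)}{\eta}\right).\tag{6}$$

(b) Put $r:=\alpha p+(1-\alpha)q$. We have $H(r)\le r\cdot\mu_{\eta,\alpha}(s,s')+d$, and it remains to take $\beta=\alpha$ in (6).

(c) For fixed $p,q$, the function $\psi(\beta):=\Delta_\beta(H-S/\eta)(p,q)$ is bounded and vanishes at $0$ and $1$. The assumption gives $\psi(\beta)\le\psi(2\beta)/2+d$ for $\beta\le1/2$, and $\psi(\beta)\le\psi(2\beta-1)/2+d$ for $\beta\ge1/2$. Hence $\sup\psi\le2d$. So each expression under the minimum in (6) is at least
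$$\beta H(p)+(1-\beta)H(q)+\Delta_\beta S(p,q)/\eta\ge H(r)-2d.$$
Now apply (a). ∎

Taking $\theta=\alpha$ in (5) shows that $\Sigma$ is convex in every mixable game. Together with Lemma 4, this implies that a game is $\eta$-mixable if and only if $\Sigma$ is convex and $\Delta H\le\Delta S/\eta$. In particular, for mixable games,
$$\frac1{\eta^*}=\sup_{p\ne q}\frac{\Delta H(p,q)}{\Delta S(p,q)}=\lim_{N\to\infty}\rho(N).\tag{7}$$
We will also use the fact that, for concave $\phi$,
$$2\min(\alpha,1-\alpha)\,\Delta\phi\le\Delta_\alpha\phi\le2\max(\alpha,1-\alpha)\,\Delta\phi.\tag{8}$$
This holds because $\Delta_\alpha\phi$ is concave in $\alpha$ and vanishes at $0$ and $1$.

Let us prove the part "only if" of Theorem 2. In view of Lemma 2, it remains to show that $\rho=O(f)$. Take $C$ from Lemma 3, let $N$ be large, and put $F:=Cf(2N)\ge1$. We claim that
$$\rho(N)\le\max(B,8)\,F.\tag{9}$$
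This suffices, since $\rho(2N)\le\rho(2N+1)\le3\rho(N)$. If $F\ge N$, (9) follows from $\rho(N)\le BN$. So assume $F<N$; then $\eta:=1/(4F)$ exceeds $1/(4N)$.

Fix $p,q$, and let $s,s'$ attain $H(p),H(q)$. These vectors have to be rounded so that their codeword is short. Define $\tilde s(\omega)$ to be the multiple of $1/N$ in $(s(\omega),s(\omega)+1/N]$ if $s(\omega)\le N^2$, and $\infty$ otherwise. Define $\tilde s'$ in the same way. Both vectors are strict and rational. Their codeword has length $O(\log N)$, which is at most $N$ for large $N$, uniformly in $p,q$.

Lemmas 3 and 1 give $\alpha\in[1/3,2/3]$ and $v\in\Sigma$ with
$$v\le\tilde g+2F/N,\qquad\text{where }\tilde g:=\mu_{\eta,\alpha}(\tilde s,\tilde s').$$
They also give $v(\omega)\le M(y\omega)\le BN+F\le(B+1)N$.

Put $g:=\mu_{\eta,\alpha}(s,s')$. We have $e^{-\eta s}\le e^{\eta/N}e^{-\eta\tilde s}+e^{-\eta N^2}$, and likewise for $s'$. Therefore
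$$e^{-\eta g}\le e^{\eta/N}e^{-\eta\tilde g}+e^{-\eta N^2}\le e^{-\eta v}\left(e^{\eta(2F+1)/N}+e^{-\eta N(N-B-1)}\right).$$
For large $N$ the last exponential is at most $e^{-(N-B-1)/4}\le1/(4N^2)\le\eta/N$. The bracket is then at most $e^{\eta(2F+2)/N}$. So $v\le g+4F/N$, and $g+4F/N\in\Sigma$.

By Lemma 4(b) and (8),
$$\tfrac23\,\Delta H\le\Delta_\alpha H\le4F\,\Delta_\alpha S+\frac{4F}N\le\tfrac{16}3F\,\Delta S+\frac{4F}N.$$
Thus $\Delta H\le8F(\Delta S+1/N)$, which proves (9). ∎

## 6 Derivation of the universal process

In this section the game is enumerable, $\Sigma$ is convex, and $\rho\le Cf$ for a positive integer $C$ and a computable integer-valued $f$. We construct predictive complexity up to $f$, proving the part "if" of Theorem 2. By (7), the case $f=1$ gives the part "if" of Theorem 1.

Let $W$ be the largest superloss process, equal to $\infty$ everywhere except at $\Lambda$. Since $\Sigma$ is compact, the limit of a nonincreasing sequence of superloss processes is a superloss process. The following lemma is standard for computable games [12, 3]; we check that enumerability is enough.

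**Lemma 5.** *There is a uniformly semicomputable sequence of superloss processes $L^1,L^2,\dots$ such that each semicomputable superloss process $L$ satisfies $L^k\le L+1$ for some $k$.*

*Proof.* List all semicomputable functions $U^k:\Omega^*\to[0,\infty]$ vanishing at $\Lambda$. Each is the limit of computable approximations $U^k_t$ that are nonincreasing in $t$, take values in $\mathbb Q\cup\{\infty\}$, and vanish at $\Lambda$. Fix $k$ and put $V_t(x):=U^k_t(x)+1-2^{-|x|}$.

Starting from $t_0:=0$, for $m=1,2,\dots$ in turn search for $t=t_m>t_{m-1}$ such that every $x$ with $|x|<m$ satisfies one of two conditions:

- $V_t(x\omega)=\infty$ for all $\omega$;
- $V_t(x)<\infty$ and the vector $(V_t(x\omega)-V_t(x))_{\omega\in\Omega}$ is strict.

The search is effective because the game is enumerable. When it succeeds, let $W_m$ be $V_{t_m}$ on strings of length at most $m$, and $\infty$ on longer strings. Then $W\ge W_1\ge W_2\ge\cdots$ are superloss processes. Let $L^k$ be the infimum of this finite or infinite sequence.

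Suppose $U^k=L$ is a superloss process. If $L(x)=\infty$, the first condition holds for all $t$. If $L(x)<\infty$, then for all large $t$ the vector in the second condition is at least $(L(x\omega)-L(x))_\omega+2^{-|x|-2}$, and so is strict. Hence every search succeeds, and $L^k\le L+1$. ∎

We next merge two processes. As in the weak aggregating algorithm [8], the learning rate will decrease with time. We need computable rational sequences $\eta_1\ge\eta_2\ge\dots>0$ and $d_t\ge0$ such that
$$\mu_{\eta_t,\alpha}(s,s')+d_t\in\Sigma\quad\text{for all }s,s'\in\Sigma,\ \alpha\in[0,1],\tag{10}$$
$$R(N):=\frac{\ln2}{\eta_N}+\sum_{t=1}^Nd_t=O(f(N)).\tag{11}$$

If $f$ is bounded, then $\Delta H\le a\,\Delta S$ for a positive integer $a$. By Lemma 4(c) we can take $\eta_t:=1/a$ and $d_t:=0$.

If $f$ is unbounded, let $j(t)$ be the least $j\ge0$ with $f(t)\le2^j$. For $j=j(t)$, let $T_j$ be the largest $T$ with $f(T)\le2^j$, and set
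$$\eta_t:=\frac1{C2^{j}},\qquad d_t:=\frac{2C2^{j}}{T_j}.$$
Since $\rho(T_j)\le C2^j$, (10) follows from (1) and Lemma 4(c). At most $T_j$ values of $t$ have $j(t)=j$. Hence $R(N)\le5C2^{j(N)}\le10Cf(N)$, which is (11).

Put $\eta_0:=\eta_1$. For superloss processes $L,L'$ and $|x|=N$ define
$$(L\oplus L')(x):=\mu_{\eta_N,1/2}(L(x),L'(x))+\sum_{t=1}^Nd_t.$$
Let us check that this is a superloss process. There is nothing to check at $x$ if $L(x)=L'(x)=\infty$. Otherwise let $s,s'$ be superpredictions of $L,L'$ at $x$, and put $\eta:=\eta_{N+1}$. With $\alpha$ and $1-\alpha$ proportional to $e^{-\eta L(x)}$ and $e^{-\eta L'(x)}$,
$$\mu_{\eta,1/2}(L(x\omega),L'(x\omega))\ge\mu_{\eta,1/2}(L(x),L'(x))+\mu_{\eta,\alpha}(s(\omega),s'(\omega)).$$
By (5), replacing $\eta$ with $\eta_N$ in the first term on the right can only decrease it. So (10) gives the required superprediction.

The operation $\oplus$ is monotone, preserves semicomputability uniformly, and satisfies
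$$(L\oplus L')(x)\le\min(L(x),L'(x))+R(|x|).$$

Finally, we merge many experts by merging the results of merging, as in the proof of Watkins's theorem in [13]. Set
$$\mathcal K_m:=L^1\oplus\bigl(L^2\oplus(\cdots\oplus(L^m\oplus W)\cdots)\bigr).$$
Since $L^{m+1}\oplus W\le W$, this sequence is nonincreasing. Its limit $\mathcal K$ is a semicomputable superloss process, and
$$\mathcal K(x)\le\mathcal K_k(x)\le L^k(x)+kR(|x|).$$
By Lemma 5 and (11), $\mathcal K$ is predictive complexity up to $f$. This completes the proofs of Theorems 1 and 2.

*Proof of Corollary 1.* Let $s$ be a rational vector whose set $A$ of finite coordinates is non-empty. By Lemma 4(a), $s$ is strict if and only if the minimum of $r\cdot s-H(r)$ over probability vectors concentrated on $A$ is positive. This minimum is computable, so the game is enumerable.

The function $\rho$ is computable as well, so there is a computable nondecreasing integer-valued function of the same order as $1+\rho$. The construction above applies to it. The second statement follows from Theorem 2 if $\liminf f(N)/N=0$, and from $\rho(N)\le BN$ otherwise. ∎

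## 7 Proof of Theorem 3

Write $\eta:=\eta^*$. By (7) and Lemma 4(c) the game is $\eta$-mixable, and $\mathcal K$ exists by Corollary 1.

For any uniformly computable sequence of superloss processes $E^k$, consider
$$-\frac1\eta\ln\sum_k2^{-\mathrm{KP}(k)}e^{-\eta E^k(x)},$$
with its nonnegative value at $\Lambda$ lowered to $0$. This function is semicomputable. It is a superloss process because the exponential superprediction set is closed and convex. Comparing $\mathcal K$ with it gives $\le$ in (2).

For the opposite inequality we let Reality transmit $k$ through distributions at which (7) is almost attained. The function $\phi:=S/\eta-H$ is concave by Lemma 4(b), and $\inf\Delta\phi/\Delta S=0$ by (7). For each $j\ge1$ put $\epsilon_j:=2^{-j}$. Since $H$ is continuous and computable, we can effectively find, in this order:

- distinct rational probability vectors $p_j,q_j$ with positive coordinates such that $\Delta\phi<\epsilon_j\Delta S/(2j+2)$ at $(p_j,q_j)$;
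- an integer $n_j$ with $2j<n_j\Delta S<2j+2$, so that $n_j\Delta\phi<\epsilon_j$;
- finite rational $s_j,s'_j\in\Sigma$ with $p_j\cdot s_j<H(p_j)+\epsilon_j/n_j$ and $q_j\cdot s'_j<H(q_j)+\epsilon_j/n_j$.

Divide time into blocks of lengths $n_1,n_2,\dots$. Let $E^k$ use the superprediction $s_j$ in each block $j<k$, then $s'_k$ in block $k$, and $B$ afterwards. Let $P_k$ generate the first $k$ blocks with independent observations, distributed as $p_j$ in block $j<k$ and as $q_k$ in block $k$. Denote by $D_k$ the expectation of $\mathcal K-E^k$ under $P_k$. It suffices to bound $D_k$ from below.

Let $a_j$ be the expected increase of $\mathcal K-E^{j+1}$ over block $j$ under $P_{j+1}$. Let $b_j$ be the expected increase of $\mathcal K-E^j$ over block $j$ under $P_j$. Then
$$D_k=a_1+\dots+a_{k-1}+b_k.$$
We claim that
$$e^{-\eta a_j}+e^{-\eta b_j}\le e^{(3\eta+1)\epsilon_j}.\tag{12}$$

Fix $j$ and drop it from the notation. Generate the earlier blocks as above. Then toss an independent coin that selects, for the whole of block $j$, the distribution $p$ with probability $\alpha$ and $q$ otherwise. Let $\alpha_t$ be the posterior probability of $p$ after $t$ observations of the block. The conditional expected increase of $\mathcal K$ at the next step is at least
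$$H(\alpha_tp+(1-\alpha_t)q)=\alpha_tH(p)+(1-\alpha_t)H(q)+\Delta_{\alpha_t}S/\eta-\Delta_{\alpha_t}\phi.$$
Here $\mathbb E\alpha_t=\alpha$, and $\Delta_{\alpha_t}\phi\le2\Delta\phi$ by (8). The sum $\sum_{t<n}\mathbb E\Delta_{\alpha_t}S$ is the mutual information between the coin and the block. It equals $h(\alpha)-\mathbb Eh(\alpha_n)$, where $h$ is the binary entropy in nats. Summing over the block gives
$$\alpha a+(1-\alpha)b\ge\frac{h(\alpha)-\mathbb Eh(\alpha_n)}{\eta}-3\epsilon.$$

To bound $\mathbb Eh(\alpha_n)$, put $c:=\sum_\omega\sqrt{p_\omega q_\omega}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get
$$\Delta S\le\sum_\omega\frac{(p_\omega-q_\omega)^2}{2(p_\omega+q_\omega)}\le\sum_\omega\left(\sqrt{p_\omega}-\sqrt{q_\omega}\right)^2=2(1-c).$$
Since $h(\beta)\le2\sqrt{\beta(1-\beta)}$,
$$\mathbb Eh(\alpha_n)\le2\sqrt{\alpha(1-\alpha)}\;c^n\le e^{-n\Delta S/2}\le\epsilon.$$
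So $h(\alpha)-\eta(\alpha a+(1-\alpha)b)\le(3\eta+1)\epsilon$ for all $\alpha$. The maximum of the left-hand side over $\alpha$ is $\ln(e^{-\eta a}+e^{-\eta b})$, and (12) follows.

Now set
$$Z_m:=\sum_{k\le m}e^{-\eta D_k}+e^{-\eta(a_1+\dots+a_m)}.$$
Then $Z_0=1$, and (12) gives $Z_m\le e^{(3\eta+1)\epsilon_m}Z_{m-1}$. Hence $\sum_ke^{-\eta D_k}\le e^{3\eta+1}$.

The numbers $D_k$ are uniformly semicomputable from above, so $e^{-\eta D_k}$ is semicomputable from below. By Levin's coding theorem (see [9], Chapter 4), every summable nonnegative sequence that is semicomputable from below is $O(2^{-\mathrm{KP}(k)})$. Therefore $\eta D_k\ge\mathrm{KP}(k)\ln2-O(1)$. ∎

## 8 Conclusion

For enumerable games with convex superprediction sets, one function, $\rho$, decides whether predictive complexity exists and with what accuracy. In the mixable case we have also found the exact dependence of the additive term on the competitor. For the other games our construction gives the factor $k$ for the $k$th competitor, and we have not tried to improve it. It would be interesting to find a version of Theorem 3 for these games that is sharp in both $\mathrm{KP}(k)$ and the length of the data.

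## References

[1] T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research* 13:1639–1663, 2012.

[2] R. Frongillo, H. Luo, N. A. Mehta and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

[3] Y. Kalnishkan. Predictive complexity for games with finite outcome spaces. In *Measures of Complexity: Festschrift for Alexey Chervonenkis*, Chapter 8. Springer, 2015.

[4] Y. Kalnishkan, V. Vovk and M. V. Vyugin. A criterion for the existence of predictive complexity for binary games. *ALT 2004*, pages 249–263.

[5] Y. Kalnishkan, V. Vovk and M. V. Vyugin. Loss functions, complexities, and the Legendre transformation. *Theoretical Computer Science* 313:195–207, 2004.

[6] Y. Kalnishkan and M. V. Vyugin. Mixability and the existence of weak complexities. *COLT 2002*, pages 105–120.

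[7] Y. Kalnishkan and M. V. Vyugin. On the absence of predictive complexity for some games. *ALT 2002*, Lecture Notes in Artificial Intelligence 2533.

[8] Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences* 74:1228–1244, 2008.

[9] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, third edition. Springer, 2008.

[10] Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. *NeurIPS 2018*; arXiv:1802.06965.

[11] C. T. Ng and K. Nikodem. On approximately convex functions. *Proceedings of the American Mathematical Society* 118:103–108, 1993.

[12] V. Vovk and C. Watkins. Universal portfolio selection. *COLT 1998*, pages 12–23.

[13] V. Vovk and F. Zhdanov. Prediction with expert advice for the Brier game. arXiv:0710.0485.

## Appendix A Infinite observation spaces

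Mixability remains necessary for games such as regression, where $\Omega$ is infinite. Let $\Omega$ be a computable metric space with at least two points. A function $L$ is now called semicomputable if the sets $\{x:L(x)<r\}$ are effectively open, uniformly in rational $r$. As before, $\Gamma$ is compact and $\lambda\ge0$ is continuous in the decision.

**Proposition 1.** *Suppose $\Gamma$ has a dense sequence $\gamma_1,\gamma_2,\dots$ such that the functions $s_i:=\lambda(\cdot,\gamma_i)$ are uniformly semicomputable and $s_1$ is finite. If predictive complexity exists, the game is mixable.*

*Proof.* The complexity $\mathcal K$ is finite, by comparison with $L_{s_1}$. Choose disjoint non-empty effectively open sets $O_0,O_1\subseteq\Omega$, and read a string with terms in $O_0\cup O_1$ as a binary word. Use the codewords $0^i10^j1$ with $i,j\ge1$. Define:

- $L(x):=\mathcal K(x)$ if $x$ reads as a prefix of a codeword;
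- $L(uy):=\mathcal K(u)+L_{s_i}(y)$ if $u$ reads as $0^i10^j1$;
- $L:=\infty$ on all other strings.

This is a semicomputable superloss process, and so is its version with $s_j$ in place of $s_i$. As in Lemma 3, we obtain a single constant $C>0$ such that, for each $i,j$, some superloss process is at most $\min(L_{s_i},L_{s_j})+C$.

The proof of Lemma 1 does not use the finiteness of $\Omega$, and $\Sigma$ is compact in the product topology. So, with $\eta:=1/(4C)$, the conclusion of (4) holds for all pairs $s_i,s_j$. It extends to all pairs of decisions by density and compactness, and then to all pairs of superpredictions by monotonicity. The final argument of Section 4 concerns one chord at a time and applies unchanged. ∎
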